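\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{standing}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\col}{\operatorname{col}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\inc}{\operatorname{in}}
\newcommand{\nc}{\mathrm{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\qc}{q_{\mathrm{cut}}}
\newcommand{\KP}{K^{\mathrm{P}}}
\newcommand{\KI}{K^{\mathrm{I}}}
\newcommand{\fin}{\hfill$\square$}

\title{\LARGE\bf A necessary and sufficient communication condition for continuous-time distributed generalized Nash equilibrium seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

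\begin{document}
\maketitle

\begin{abstract}
We study how many real-valued signals a network of agents must exchange to reach the variational equilibrium of a strongly monotone generalized game by time-invariant feedback. The answer is given by a system of local linear equations, which we call a steady-state code. If a code exists, an explicit controller steers double-integrator agents to the equilibrium. Conversely, if a smooth controller of any form and order exponentially stabilizes the equilibria of the games near one nondegenerate game, then a code exists. We deduce the exact minimum number of signals for fully coupled games, and the minimum number per link, up to a logarithmic factor, for graphical games on balanced digraphs. Feedback can also reverse a cycle of links: on a ring of $N$ agents, this saves a factor $N-1$ over relaying estimates and over feedforward network coding.
\end{abstract}

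\section{Introduction}
In a generalized Nash equilibrium (GNE) problem, several agents minimize coupled costs while competing for shared resources. The model is used for energy markets, congested networks and robotic teams. Often the agents are physical systems, there is no coordinator, and the cost of an agent depends on actions that it cannot observe. The usual remedy is to let each agent store and transmit a copy of the whole action profile and of all the multipliers. The load on each link then grows with the network, and it is natural to ask how much of it is unavoidable.

\emph{Literature review:}
Consensus-based schemes with full copies were developed in \cite{Gadjov} for Nash equilibria and in \cite{Pavel} for GNE. Bianchi and Grammatico gave continuous-time GNE controllers for double integrators \cite{Source} and multi-integrators \cite{Multi}; constraint satisfaction during the transient is addressed in \cite{Meng}. In \cite[Rem.~2]{Source}, they ask for dynamics that use fewer estimates when the coupling is sparse.

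Reductions are known for aggregative games \cite{Koshal}, \cite{Multi}, and for graphical games on suitably chosen networks \cite{Graphical}. The exchange of multipliers can be avoided if the equilibrium need not be variational \cite{Yin}. The closest work to ours is the Estimation Network Design framework \cite{END}, where each variable is relayed over its own subgraph, for instance a Steiner tree. All these results are sufficient conditions. They do not tell whether a controller of a different kind could use fewer signals. Bit rates \cite{Ren} and iteration counts over noisy channels \cite{Nekouei} have also been studied, but they measure a different resource.

We draw on two further lines of work. In economics, the dimension of the messages needed to verify an allocation was bounded in \cite{Hurwicz}, \cite{MountReiter}, by exchanging private data between instances that produce the same messages. We use this argument repeatedly. Individually addressed messages and hierarchies are considered in \cite{Marschak}, and \cite{Jordan} shows that, in exchange economies, stability can require larger messages than verification. In information theory, linear network codes are described algebraically in \cite{Koetter}, and are related to decentralized stabilization \cite{WangDavison} in \cite{ParkSahai}.

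\emph{Contribution:}
We characterize the communication architectures on which time-invariant GNE seeking is possible. Specifically:
\begin{itemize}
\item We introduce steady-state codes, whose equations need not be solvable for the signals that an agent sends. Every code yields a globally convergent controller for double integrators, under the assumptions on the game made in \cite{Source}, with three states per transmitted scalar (Theorem~\ref{th:suff}).
\item We prove the converse for nonlinear controllers of arbitrary order, which may depend on the private data in any smooth way (Theorem~\ref{th:main}). It applies whenever no agent has more shared constraints than decision variables. We know of no earlier necessary and sufficient condition of this kind.
\item For fully coupled games with $N$ agents, $n$ variables and $m$ constraints, we obtain the exact minimum of $(N-1)(n+2m)$ point-to-point signals (Theorem~\ref{th:cuts}). For graphical games on balanced digraphs, a cut ratio gives the minimum per link up to a factor $O(\log N)$, even among discontinuous controllers (Theorem~\ref{th:balanced}). Relaying can be worse by a factor $N-1$ (Section~\ref{sec:ring}).
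\end{itemize}

\emph{Basic notation:}
$\|\cdot\|$ is the Euclidean or induced norm, $\1$ is a vector of ones and $\col$ stacks its arguments. For a set of agents $U$, its complement is $U^{\mathrm c}$. A matrix is Hurwitz if its eigenvalues have negative real parts.

\emph{Operator-theoretic definitions:}
For a closed convex set $S$ and $y\in S$, $\nc_S(y)$ is the normal cone, and $\Pi_S(y,u)$ is the projection of $u$ onto the tangent cone at $y$. By Moreau's decomposition, $\nu=\Pi_S(y,u)$ satisfies
\begin{equation}\label{eq:moreau}
u-\nu\in\nc_S(y),\qquad \|\nu\|^2=\nu^\top u.
\end{equation}
If $u(\cdot)$ is Lipschitz, then $\dot y=\Pi_S(y,u(y))$ has a unique global Carath\'eodory solution in $S$ from each point of $S$ \cite{Cojocaru}.

\section{Mathematical setup}
Agent $i\in\mc I:=\{1,\dots,N\}$, $N\ge2$, has an action $x_i\in\Omega_i\subseteq\R^{n_i}$. Let $x=\col((x_i)_{i\in\mc I})\in\R^n$ and $\Omega=\prod_i\Omega_i$. The cost of agent $i$ is
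\[
J_i(x)=f_i(x_i,D_ix),
\]
where $D_i$ has full row rank (it may have no rows) and its columns corresponding to $x_i$ are zero. There are $m\ge0$ shared constraints,
\[
\textstyle\sum_{i\in\mc I_k}(a_{ik}^\top x_i-b_{ik})\le0,\qquad k=1,\dots,m,
\]
with $|\mc I_k|\ge2$, written compactly as $Ax\le b$. Let $\mc K_i:=\{k\mid i\in\mc I_k\}$ and $m_i:=|\mc K_i|$. We collect the data of agent $i$ in $A_i\in\R^{m_i\times n_i}$ and $b_i\in\R^{m_i}$.

The matrices $D_i$ and the sets $\mc I_k$ form the \emph{coupling structure}. It is fixed throughout and known at design time, whereas $(f_i,\Omega_i,A_i,b_i)$ is private to agent $i$. The structure is \emph{graphical} if each $D_i$ selects some coordinates of $x$. It is \emph{full} if $D_ix=x_{-i}:=\col((x_j)_{j\ne i})$ and $\mc I_k=\mc I$ for all $i,k$. Aggregative games correspond to $D_ix=\sum_{j\ne i}x_j$.

\smallskip
\begin{standing}
Each $\Omega_i$ is closed and convex. Each $f_i$ is $C^1$ and convex in $x_i$. Some point in the relative interior of $\Omega$ satisfies $Ax\le b$.\fin
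\end{standing}

\smallskip
\begin{standing}
The mapping $F(x):=\col((\nabla_{\!x_i}J_i(x))_{i\in\mc I})$ is $\mu$-strongly monotone and $\theta$-Lipschitz on $\R^n$, with $\mu,\theta>0$.\fin
\end{standing}

\smallskip
There is then a unique variational GNE (v-GNE) $x^*$. It is characterized by the existence of a multiplier $\lambda^*$ satisfying the Karush--Kuhn--Tucker (KKT) conditions \cite{FP}:
\begin{equation}\label{eq:kkt}
-F(x^*)-A^\top\lambda^*\in\nc_\Omega(x^*),\quad Ax^*-b\in\nc_{\R^m_{\ge0}}(\lambda^*).
\end{equation}

An \emph{architecture} is a list of $M$ scalar signals. Each signal has a sender and an \emph{audience}, namely a set of at least two agents that includes the sender. A signal is \emph{point-to-point} if its audience has two elements; larger audiences model broadcasting. Agent $i$ sends $s_i\in\R^{M_i}$, and $s=\col((s_i)_{i\in\mc I})$. The vector $\bs s^i$ collects all the signals that agent $i$ hears, including $s_i$.

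\smallskip
\begin{definition}\label{def:controller}
A \emph{controller} on the architecture is a collection of finite-dimensional systems
\begin{equation}\label{eq:controller}
\dot\xi_i=\phi_i(\xi_i,\bs s^i),\qquad s_i=\psi_i(\xi_i),\qquad i\in\mc I,
\end{equation}
where $x_i$ is a subvector of $\xi_i$, and the maps $\phi_i,\psi_i$ depend on the game only through the private data of agent $i$.\fin
\end{definition}

\smallskip
The physical dynamics are included in \eqref{eq:controller}, so our lower bounds hold for any such dynamics. For the constructions we take double integrators, $\dot x_i=v_i$, $\dot v_i=u_i$.

\section{Distributed equilibrium seeking via steady-state codes}\label{sec:codes}
For each constraint $k$, choose a leader $\ell(k)\in\mc I_k$, who will update $\lambda_k$. The \emph{source} of agent $i$ is the vector $w_i\in\R^{n_i+m_i}$ consisting of $x_i$, of $\lambda_k$ for each constraint that it leads, and of a scalar $y_{ik}$ for each other $k\in\mc K_i$. We regard the entries of $w=\col((w_i)_{i\in\mc I})$ as independent variables. The \emph{demand} of agent $i$ is
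\[
T_iw:=\col\bigl(D_ix,\ \lambda_{\mc K_i},\ (\sigma_k)_{k:\ell(k)=i}\bigr),
\]
where $\lambda_{\mc K_i}:=\col((\lambda_k)_{k\in\mc K_i})$ and $\sigma_k:=\sum_{j\in\mc I_k\setminus\{\ell(k)\}}y_{jk}$.

\smallskip
\begin{definition}\label{def:code}
A \emph{(steady-state) code} assigns to each agent $M_i$ linear equations $P_i\bs s^i=B_iw_i$ and two matrices $C_i,E_i$, such that:
\begin{enumerate}
\item[i)] in the stacked system $Ps=Bw$, the matrix $P\in\R^{M\times M}$ is nonsingular;
\item[ii)] if $Ps=Bw$, then $C_i\bs s^i+E_iw_i=T_iw$ for all $i$.\fin
\end{enumerate}
\end{definition}

\smallskip
The simplest example is \emph{relaying}, for a graphical structure. Each coordinate of $x$ and each $\lambda_k$ is copied along a tree, away from its owner. The partial sums of $\sigma_k$ travel along a tree towards $\ell(k)$. Unused signals are set to zero. After reordering, $P$ is triangular with unit diagonal.

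Definition~\ref{def:code} allows much more. The equations of agent $i$ need not contain $s_i$ at all, so the agent may have to enforce them indirectly, through the reactions of the others. Algorithm~\ref{algo} does this by integral action on the local residual $r_i$. The gains $\KP_i,\KI_i$ are diagonal matrices, and $\delta,\varepsilon,h_i>0$. The prediction $\zeta_i=x_i+h_iv_i$ is borrowed from \cite{Romano}, \cite{Source}.

\begin{algorithm}[t]
\caption{GNE seeking with a steady-state code}\label{algo}
Agent $i$ sets $\zeta_i=x_i+h_iv_i$ and $y_{ik}=a_{ik}^\top\zeta_i-b_{ik}$ for $k\in\mc K_i$. It forms $w_i$ with $\zeta_i$ in place of $x_i$, and runs
\begin{align*}
r_i&=P_i\bs s^i-B_iw_i\\
\dot s_i&=-s_i+z_i-\KP_i(r_i+\rho_i)\\
\dot z_i&=-\KI_i(r_i+\rho_i),\qquad \dot\rho_i=\delta r_i\\
\col(\hat x^i,\hat\lambda^i,\hat\sigma^i)&=C_i\bs s^i+E_iw_i\\
\tilde u_i&=\varepsilon\,\Pi_{\Omega_i}\bigl(\zeta_i,-\nabla_{\!x_i}f_i(\zeta_i,\hat x^i)-A_i^\top\hat\lambda^i\bigr)\\
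u_i&=(\tilde u_i-v_i)/h_i\\
\dot\lambda_k&=\varepsilon\,\Pi_{\R_{\ge0}}(\lambda_k,y_{ik}+\hat\sigma^i_k)\quad\text{if }\ell(k)=i
\end{align*}
\end{algorithm}

Let $\KP,\KI$ be the diagonal matrices with blocks $\KP_i,\KI_i$. The $(s,z,\rho)$-subsystem is linear, with input $w$ and state matrix
\[
H=\begin{bmatrix}-I-\KP P&I&-\KP\\-\KI P&0&-\KI\\ \delta P&0&0\end{bmatrix}.
\]
Decentralized stabilizability could be deduced from the theory of fixed modes \cite{WangDavison}. The next lemma gives a bound on the order as well.

\smallskip
\begin{lemma}\label{lem:hurwitz}
For every nonsingular $P$, there exist diagonal matrices $\KP,\KI$ and $\delta>0$ such that $H$ is Hurwitz.\fin
\end{lemma}
\begin{proof}See Appendix~\ref{app:hurwitz}.\end{proof}

\smallskip
The role of the second integrator $\rho$ is to make the decoding error an exact time derivative. This lets us dispense with rank conditions on $A$.

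\smallskip
\begin{theorem}\label{th:suff}
Fix a code and gains such that $H$ is Hurwitz. There is $\bar\varepsilon>0$, depending on the game only through $\mu$, $\theta$ and a bound on $\|A\|$, such that the following holds for $\varepsilon\in(0,\bar\varepsilon)$. From every initial condition with $\zeta(0)\in\Omega$ and $\lambda(0)\ge0$, the double integrators under Algorithm~\ref{algo} have a unique solution. It converges to an equilibrium at which $v=0$ and $(x,\lambda)$ satisfies \eqref{eq:kkt}. The convergence is exponential if $m=0$, or if $\Omega=\R^n$ and $A$ has full row rank. If $x(0)\in\Omega$, then $x(t)\in\Omega$ for all $t\ge0$.\fin
\end{theorem}
\begin{proof}See Appendix~\ref{app:suff}.\end{proof}

\section{Necessity of a code}
A general controller need not keep estimates or multipliers. An agent could, for example, transmit information about its cost and leave the computation to others. We show that such strategies cannot save a single signal, even near one game.

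Call a game \emph{nondegenerate} if $\Omega=\R^n$, each $f_i$ is $C^2$, each $A_i$ has full row rank, and all entries of $\lambda^*$ are positive. Such games exist if and only if $n_i\ge m_i$ for all $i$: take $J_i=\frac12\|x_i\|^2-\1^\top A_ix_i$ and $b=0$. This inequality holds if $m=0$, and whenever each agent has a separate variable for each resource that it uses.

We perturb a nondegenerate game as follows. Let $d:=n+M$, and fix smooth compactly supported functions $\chi_i$, equal to one near $(x_i^*,D_ix^*)$. Replace $f_i$ by $f_i+\chi_ig_i$ and $b_i$ by $b_i+\beta_i$, where $g_i$ is a polynomial of degree at most $d+1$. Let $p_i=(g_i,\beta_i)$ and $p=(p_i)_{i\in\mc I}$.

For small $p$ the standing assumptions persist. Moreover, the equations $F(x)+A^\top\lambda=0$, $Ax=b$ have a nonsingular Jacobian, because $F$ is strongly monotone and $A$ has full row rank. Hence the perturbed game is nondegenerate, and its unique KKT pair $(x^*(p),\lambda^*(p))$ is $C^1$ in $p$. We write the corresponding closed loop as $\dot\xi=\phi(\xi,p)$.

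\smallskip
\begin{definition}\label{def:regular}
A controller is \emph{regular} at a nondegenerate game if $\phi$ has a zero $(\xi^\circ,0)$ near which:
\begin{enumerate}
\item[a)] $\phi_i,\psi_i$ are jointly $C^1$ in their arguments and in $p_i$;
\item[b)] every zero $(\xi,p)$ of $\phi$ has $x=x^*(p)$;
\item[c)] either $\Phi:=\partial_\xi\phi(\xi^\circ,0)$ is nonsingular, or its zero eigenvalue is semisimple and the zeros of $\phi$ form a $C^1$ submanifold of dimension $\dim p+\dim\ker\Phi$.\fin
\end{enumerate}
\end{definition}

\smallskip
Condition b) says that the controller does not rest at a wrong point. Condition c) holds whenever $\xi^\circ$ is exponentially stable. Its second alternative accommodates dynamics such as those in \cite{Source}, whose auxiliary variables are determined only up to a common shift.

The first step is to show that the estimates are present in every regular controller, whether or not they were designed into it.

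\smallskip
\begin{lemma}\label{lem:reconstruct}
A regular controller has a $C^1$ branch of equilibria $\xi(p)$ with the following property. Near each $p$ in an open dense subset of a neighborhood of $0$, and for each $i$, the vector $D_ix^*(p)$ is a $C^1$ function of $(x_i^*(p),\bs s^i(p))$.\fin
\end{lemma}
\begin{proof}See Appendix~\ref{app:reconstruct}.\end{proof}

\smallskip
This leads to our main result.

\smallskip
\begin{theorem}\label{th:main}
Let $n_i\ge m_i$ for all $i$. For any architecture, the following are equivalent:
\begin{enumerate}
\item[i)] some controller is regular at some nondegenerate game;
\item[ii)] a code exists;
\item[iii)] for all $\mu,\theta,\bar a>0$, there is one controller for double integrators that converges globally to the v-GNE of every game with constants $\mu,\theta$ and $\|A\|\le\bar a$, and is regular at those that are nondegenerate.
\end{enumerate}
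In iii), the controller can be taken to be Algorithm~\ref{algo}.\fin
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\smallskip
Definition~\ref{def:code} involves the senders only through the numbers $M_i$. This has an immediate consequence.

\smallskip
\begin{corollary}\label{cor:reverse}
Suppose that the senders are reassigned within the audiences, keeping each $M_i$ fixed. Then the existence of a code, and hence each property in Theorem~\ref{th:main}, is unaffected. In particular, any directed cycle of point-to-point signals can be reversed.\fin
\end{corollary}

\smallskip
\begin{remark}
Theorem~\ref{th:main} also gives the minimal memory up to a constant factor. Suppose that a regular controller transmits functions of the state alone, with $\psi_i$ independent of the game. It can then be implemented by broadcasting $\xi_i$ to the same recipients, so a code exists with $M_i\le\dim\xi_i$. With this code, agent $i$ in Algorithm~\ref{algo} has at most $3M_i+m_i+2n_i\le6\dim\xi_i$ states.\fin
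\end{remark}

\smallskip
\begin{remark}
The converse does not cover controllers driven by a clock, which can multiplex many variables on one signal. Nor does it cover tracking schemes that are correct only for a special initialization, since they violate b). The code and the gains are designed offline, and the gains from Lemma~\ref{lem:hurwitz} may give slow convergence.\fin
\end{remark}

\section{The minimal number of signals}
For a nonempty set $U\subsetneq\mc I$, let $\inc(U)$ be the number of signals sent from $U^{\mathrm c}$ and heard in $U$. Let $D_U$ be the matrix $\col((D_i)_{i\in U})$, restricted to the columns of the agents in $U^{\mathrm c}$. A constraint $k$ is \emph{split} if $\mc I_k$ meets both $U$ and $U^{\mathrm c}$. Define
\[
\Delta(U):=\rank D_U+|\{k\mid k\text{ is split}\}|.
\]

\begin{theorem}\label{th:cuts}
\begin{enumerate}
\item[i)] If a code exists, then $\inc(U)\ge\Delta(U)$ for all $U$.
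\item[ii)] For the full structure with $m=0$, these inequalities are also sufficient.
\item[iii)] For the full structure with any $m$, and any connected undirected graph, the least number of point-to-point signals on its edges that admits a code is $(N-1)(n+2m)$.\fin
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:cuts}.\end{proof}

\smallskip
Part ii) is the multicast theorem of network coding \cite{Koetter}, adapted to our model. By Theorem~\ref{th:main}, all three parts describe the limits of arbitrary regular controllers. For comparison, the controller in \cite{Source} sends $n+2m$ scalars in each direction of every edge.

No simple exact formula should be expected for sparse structures. Indeed, if $m=0$ and only one scalar action affects other agents, then part i) and relaying show that minimizing the number of point-to-point signals is the Steiner tree problem. Nevertheless, cuts give a nearly exact answer on balanced digraphs, and this answer needs no smoothness.

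Call a controller \emph{consistent} if it has two properties. First, in every game, all its equilibria have $x=x^*$. Second, whenever the data of the game and a KKT pair depend smoothly on a finite-dimensional parameter, equilibria can be chosen whose signals are continuous on some nonempty open set of parameters. The maps $\phi_i$ may be discontinuous or set-valued, and no stability is required. Algorithm~\ref{algo} is consistent, since its equilibria correspond to the KKT pairs, with $s=P^{-1}Bw$.

\smallskip
\begin{lemma}\label{lem:topological}
If a consistent controller exists, then $\inc(U)+\inc(U^{\mathrm c})\ge\Delta(U)$ for all $U$.\fin
\end{lemma}
\begin{proof}See Appendix~\ref{app:topological}.\end{proof}

\smallskip
Let $\mc G$ be a strongly connected digraph on $\mc I$ in which each node has equal in- and out-degree. This includes all connected undirected graphs. With $\mathrm e(U)$ the number of arcs entering $U$, set
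\[
\qc:=\max_U\ \lceil\Delta(U)/\mathrm e(U)\rceil .
\]

\begin{theorem}\label{th:balanced}
Consider a graphical structure with $\qc\ge1$, and let each arc of $\mc G$ carry $q$ point-to-point signals. If $q<\qc/2$, no consistent controller exists. If $q\ge C\qc\log N$, where $C$ is a universal constant, then a code exists and Theorem~\ref{th:suff} applies.\fin
\end{theorem}
\begin{proof}See Appendix~\ref{app:balanced}.\end{proof}

\section{Example: mobile sensor network}\label{sec:ring}
Consider $N\ge3$ robots with positions $x_i\in\R^2$ and no shared constraints; indices are taken modulo $N$. Robot $i$ transmits only to robot $i+1$, and its cost depends on $x_i$ and $x_{i+1}$. The position that it needs is therefore $N-1$ hops away.

\emph{Feedforward designs:} Suppose that, in steady state, both $s_i$ and the estimate of $x_{i+1}$ are fixed continuous functions of $(x_i,s_{i-1})$, and that $s$ depends continuously on $x$. This covers the relaying designs of \cite{END} and linear network codes. As in the informational dominance argument of \cite{Harvey}, $(x_1,s_N)$ determines $(x_2,s_1)$, which determines $(x_3,s_2)$, and so on. Thus $x\mapsto(x_1,s_N)$ is continuous and injective. By symmetry, every link must carry at least $2(N-1)$ scalars.

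\emph{Feedback design:} Give robot $i$ the equation $s_{i-1}=x_i$, and let it use its own \emph{outgoing} signal $s_i$ as the estimate of $x_{i+1}$. Then $P$ is a permutation matrix, so this is a code. It uses two scalars per link for every $N$, which is optimal by Theorem~\ref{th:cuts}i). In Algorithm~\ref{algo}, $r_i=s_{i-1}-\zeta_i$: each robot keeps moving its outgoing signal until the incoming one equals its own position. Information travels around the ring during the transient, and the final signals only certify that all the guesses are right.

Since $m=0$, the state $\rho$ can be dropped (see Appendix~\ref{app:suff}). The decay rate of the estimator can then be made of order $N^{-2}$ or better, as for Laplacian consensus on a ring.

\smallskip
\begin{lemma}\label{lem:ring}
Let $\alpha=1/(8N)$ and $\beta=1/(128N^2)$. Take $\KP_1=\KI_1=\alpha I$, and $\KP_i=-I$, $\KI_i=-\beta I$ for $i\ge2$. Then all the eigenvalues of the $(s,z)$-subsystem have real part less than $-\beta/2$.\fin
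\end{lemma}
\begin{proof}See Appendix~\ref{app:ring}.\end{proof}

\section{Conclusion and outlook}
For regular time-invariant controllers, a network can seek the variational equilibrium of a strongly monotone game exactly when it supports a steady-state code. Nonlinear messages and additional memory do not reduce the number of signals, and global convergence needs no more signals than local convergence. It remains open to find the exact condition when some agent has more shared constraints than variables, and to decide whether the logarithm in Theorem~\ref{th:balanced} is needed. The trade-off between the number of signals and the convergence rate also deserves study.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:hurwitz}}\label{app:hurwitz}
We use a standard singular perturbation fact \cite[Ch.~11]{Khalil}: if $H_{11}$ and the Schur complement $H_{22}-H_{21}H_{11}^{-1}H_{12}$ are Hurwitz, then so is
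$\left[\begin{smallmatrix}H_{11}&H_{12}\\ \tau H_{21}&\tau H_{22}\end{smallmatrix}\right]$
for all small $\tau>0$.

Each principal minor of $P^{-1}+\kappa I$ is a monic polynomial in $\kappa$. Choose $\kappa>0$ such that none of them vanishes and $-I-\kappa P$ is Hurwitz. Set $\KP=\kappa I$. By Jacobi's formula for the minors of an inverse, all principal minors of
\[
G:=(P^{-1}+\kappa I)^{-1}=P(I+\kappa P)^{-1}
\]
are nonzero. Hence $-\Gamma G$ is Hurwitz for some diagonal $\Gamma$. This is the Fisher--Fuller argument \cite{Fisher}: apply the fact above to the leading blocks of $G$ in turn, choosing each new entry of $\Gamma$ small and with the sign of the ratio of two consecutive leading minors.

Set $\KI=\tau\Gamma$. For the $(s,z)$-block of $H$, the Schur complement in the fact is $-\Gamma G$, so this block is Hurwitz for small $\tau$. For constant $\rho$ and $w=0$, its equilibrium satisfies $Ps=-\rho$. Hence the Schur complement associated with $\rho$ is $-I$, and $H$ is Hurwitz for small $\delta$.\hfill\QED

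\subsection{Proof of Theorem~\ref{th:suff}}\label{app:suff}
Since $x\mapsto(x_i,D_ix)$ is onto, each $\nabla_{\!x_i}f_i$ is Lipschitz. Also $\dot\zeta_i=\tilde u_i$. Thus $(\zeta,\lambda,s,z,\rho)$ obeys a projected system with a Lipschitz field, and has a unique global solution.

Let $\omega=\col(\zeta,\lambda)$, $\Xi=\Omega\times\R^m_{\ge0}$, $\bar s=P^{-1}Bw$ and $\eta=\col(s-\bar s,z-\bar s,\rho)$. With $\mc A(\omega):=\col(F(\zeta)+A^\top\lambda,\,b-A\zeta)$, the dynamics read
\begin{align*}
\dot\omega&=\varepsilon\nu,\qquad \nu:=\Pi_\Xi(\omega,-\mc A(\omega)-e),\\
\dot\eta&=H\eta-\col(\dot{\bar s},\dot{\bar s},0).
\end{align*}
Here $e=\col(e_\zeta,e_\lambda)$ is due to the decoding errors, which are linear in $s-\bar s$ by Definition~\ref{def:code}. Below, $c$ denotes constants that depend only on the structure, the code, the gains, $\mu$, $\theta$ and the bound on $\|A\|$. We have $\|e\|\le c\|\eta\|$ and $\|\dot{\bar s}\|\le c\varepsilon\|\nu\|$. Furthermore, $s-\bar s=P^{-1}\dot\rho/\delta$, so that
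\begin{equation}\label{eq:exact}
e_\lambda=\sigma-\hat\sigma=R\dot\rho
\end{equation}
for a constant matrix $R$.

Let $\omega^*$ be any KKT pair, and let $\tilde\omega=\col(\tilde\zeta,\tilde\lambda):=\omega-\omega^*$. By \eqref{eq:kkt}, $\gamma:=\tilde\omega^\top\mc A(\omega^*)\ge0$. Strong monotonicity gives $\tilde\omega^\top\mc A(\omega)\ge\gamma+\mu\|\tilde\zeta\|^2$. Let $X\succ0$ solve $H^\top X+XH=-I$, and define
\begin{gather*}
V_1=\tfrac12\|\tilde\omega\|^2+\varepsilon\tilde\lambda^\top R\rho,\\
V_2=\gamma+\tilde\lambda^\top A\tilde\zeta,\qquad V_3=\eta^\top X\eta .
\end{gather*}
By \eqref{eq:moreau}, $\tilde\omega^\top\nu\le-\tilde\omega^\top(\mc A(\omega)+e)$. In $\dot V_1$, the term $-\varepsilon\tilde\lambda^\top e_\lambda$ cancels by \eqref{eq:exact}. Hence, almost everywhere,
\[
\dot V_1\le-\varepsilon\gamma-\varepsilon\mu\|\tilde\zeta\|^2+c\varepsilon\|\eta\|(\|\tilde\zeta\|+\varepsilon\|\nu\|).
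\]
Write $\nu=\col(\nu_\zeta,\nu_\lambda)$. Using $\|\nu\|^2=-\nu^\top(\mc A(\omega)+e)$, we get
\begin{align*}
\dot V_2/\varepsilon&=\nu^\top\mc A(\omega^*)+\nu_\lambda^\top A\tilde\zeta+\tilde\lambda^\top A\nu_\zeta\\
&=-\|\nu\|^2-\nu^\top e-\nu_\zeta^\top(F(\zeta)-F(x^*))+2\nu_\lambda^\top A\tilde\zeta\\
&\le-\|\nu\|^2+c\|\nu\|(\|\tilde\zeta\|+\|\eta\|).
\end{align*}
Finally, $\dot V_3\le-\|\eta\|^2+c\varepsilon\|\eta\|\|\nu\|$. For $a,\varepsilon\in(0,1]$, the function $V=V_1+aV_2+V_3$ therefore satisfies
\begin{align*}
\dot V\le{}&-\varepsilon\gamma-\varepsilon\mu\|\tilde\zeta\|^2-a\varepsilon\|\nu\|^2-\|\eta\|^2\\
&+ca\varepsilon\|\nu\|\|\tilde\zeta\|+c\varepsilon\|\eta\|(\|\tilde\zeta\|+\|\nu\|).
\end{align*}
Choose $a$ with $c^2a\le\mu$ and $a\|A\|\le\frac12$. Then choose $\bar\varepsilon\le1$ so that, for $\varepsilon<\bar\varepsilon$, we have $4c^2\varepsilon\le\min\{\mu,a\}$ and $V-a\gamma$ is a positive definite quadratic form in $(\tilde\omega,\eta)$. These choices do not depend on $\omega^*$. By Young's inequality,
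\begin{equation}\label{eq:decrease}
\dot V\le-\varepsilon\gamma-\tfrac\varepsilon4\bigl(\mu\|\tilde\zeta\|^2+a\|\nu\|^2\bigr)-\tfrac12\|\eta\|^2 .
\end{equation}

The solution is thus bounded, and $\nu,\eta$ are square integrable. Along some sequence $t_l\to\infty$, we have $\nu\to0$, $\eta\to0$ and $\omega\to\bar\omega$. Since $-\mc A(\omega)-e-\nu\in\nc_\Xi(\omega)$ and $\nc_\Xi$ has a closed graph, $\bar\omega$ is a KKT pair. Take $\omega^*=\bar\omega$. Then $V$ is nonincreasing and $V(t_l)\to0$, so $(\omega,\eta)\to(\bar\omega,0)$.

If $m=0$, \eqref{eq:decrease} bounds $\dot V$ by a negative multiple of $V$. The same holds if $\Omega=\R^n$ and $A$ has full row rank, because then $A^\top\tilde\lambda=-\nu_\zeta-e_\zeta-F(\zeta)+F(x^*)$.

Lastly, $h_i\dot x_i=\zeta_i-x_i$. Hence $x\to x^*$ and $v\to0$, exponentially if $\zeta$ converges exponentially. Moreover, $x_i(t)$ is a weighted average of $x_i(0)$ and of past values of $\zeta_i$, which proves the invariance of $\Omega$.

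The state $\rho$ was needed only for \eqref{eq:exact}. If $m=0$, the proof applies without it, provided that the $(s,z)$-block of $H$ is Hurwitz.\hfill\QED

\subsection{Proof of Lemma~\ref{lem:reconstruct}}\label{app:reconstruct}
\emph{Step 1: reduction to a nonsingular Jacobian.}
Suppose that $n_0:=\dim\ker\Phi>0$. The eigenvalue zero has algebraic multiplicity $n_0$, so the principal minors of $\Phi$ of order $\dim\xi-n_0$ have a nonzero sum. Let $\mc J$ be the index set of a nonzero one. Near $(\xi^\circ,0)$, the common zeros of the components of $\phi$ indexed by $\mc J$ form a manifold of dimension $\dim p+n_0$. It contains the zeros of $\phi$, so by c) the two sets coincide locally.

For each $l\notin\mc J$, replace the $l$-th component of $\phi$ by the $l$-th component of $\xi^\circ-\xi$. The new system is still of the form \eqref{eq:controller}. Its Jacobian is nonsingular, and its nearby zeros are zeros of the original system. We work with it from now on.

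Choose product neighborhoods $\mc U=\prod_i\mc U_i$ of $\xi^\circ$ and $\mc P=\prod_i\mc P_i$ of $0$ on which a) and b) hold. After shrinking $\mc P$, there is a $C^1$ branch of equilibria $\xi:\mc P\to\mc U$ with nonsingular Jacobian, and $\chi_i=1$ near $(x_i^*(p),D_ix^*(p))$.

\emph{Step 2: exchange of private data.}
Define
\[
o_i(p):=(x_i^*(p),\bs s^i(p)),\qquad \varkappa_i(p):=(x_i^*(p),D_ix^*(p)).
\]
Suppose that $o_i(p)=o_i(p')$. Give agent $i$ the data $p_i'$ and the state $\xi_i(p')$, and give each $j\ne i$ the data $p_j$ and the state $\xi_j(p)$. The signals are then $s(p)$, and every agent is at rest. By b), the v-GNE of this mixed game is $x^*(p)$.

The stationarity condition of agent $j\ne i$ is unchanged, and it determines $\lambda_{\mc K_j}$ because $A_j$ has full row rank. Every constraint involves some $j\ne i$, so the multiplier is still $\lambda^*(p)$. Comparing the stationarity conditions of agent $i$ in the mixed game and in the game $p$ gives
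\begin{equation}\label{eq:exchange}
\nabla_{\!x_i}g_i'(\varkappa_i(p))=\nabla_{\!x_i}g_i(\varkappa_i(p)).
\end{equation}

\emph{Step 3: dimension count.}
On an open dense subset of $\mc P$, all the maps $o_i$ have locally constant rank. There, the local level sets of $o_i$ are connected manifolds of codimension at most $n_i+M\le d$.

Suppose that $\varkappa_i$ is not constant on such a level set $\mc L$. Then it takes distinct values at some points $p^0,\dots,p^d\in\mc L$. By \eqref{eq:exchange}, the $d+1$ linear functionals
\[
p'\mapsto\partial_1g_i'(\varkappa_i(p^l)),\qquad l=0,\dots,d,
\]
are constant on $\mc L$, where $\partial_1$ is the derivative in the first coordinate of $x_i$. These functionals are independent. Indeed, $\partial_1g_i'$ ranges over all polynomials of degree at most $d$, and these take arbitrary values at $d+1$ distinct points. Hence $\mc L$ has codimension at least $d+1$, a contradiction.

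So $\varkappa_i$ is constant on the local level sets of $o_i$. By the constant rank theorem, it is locally a $C^1$ function of $o_i$.\hfill\QED

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
\emph{ii)$\Rightarrow$iii).} Apply Lemma~\ref{lem:hurwitz} and Theorem~\ref{th:suff} with the constants $\mu/2$, $2\theta$, $\bar a$, which also cover small perturbations. Near the equilibrium of a nondegenerate game the projections are inactive, so a) holds. Condition b) follows from convergence. In Appendix~\ref{app:suff} we now have $\gamma=0$, so $V$ is quadratic and the equilibrium is exponentially stable. Its Jacobian is therefore Hurwitz \cite[Cor.~4.3]{Khalil}.

\emph{iii)$\Rightarrow$i).} Nondegenerate games exist, since $n_i\ge m_i$.

\emph{i)$\Rightarrow$ii).} Take the system from Step~1 of Appendix~\ref{app:reconstruct}, and a parameter $\bar p$ at which Lemma~\ref{lem:reconstruct} applies. Consider the directions $t_i=(c_i,\beta_i)\in\R^{n_i+m_i}$, which add $c_i^\top x_i$ to $g_i$ and $\beta_i$ to $b_i$. In this proof, $\xi,s,x,\lambda$ denote first-order variations at $\bar p$.

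Linearizing $\phi_i=0$ and $s_i=\psi_i$ gives, for each agent, $\dim\xi_i+M_i$ linear equations
\begin{equation}\label{eq:lin}
\mc E_i(\xi_i,\bs s^i,t_i)=0 .
\end{equation}
Together they have a unique solution for each $t$, namely the directional derivative of the branch of equilibria. Set $y_i:=A_ix_i-\beta_i$, with entries $y_{ik}$. Differentiating the KKT equations gives
\begin{equation}\label{eq:linkkt}
Q_i(x_i,D_ix)+c_i+A_i^\top\lambda_{\mc K_i}=0,\quad \textstyle\sum_{j\in\mc I_k}y_{jk}=0,
\end{equation}
for some linear maps $Q_i$.

Let $w(t)$ collect $x$, $\lambda$ and the $y_{ik}$ with $i\ne\ell(k)$, as in Section~\ref{sec:codes}. If $w(t)=0$, then \eqref{eq:linkkt} gives $c_i=0$ and $y_i=0$ for all $i$, hence $t=0$. Since $w$ and $t$ have the same dimension, $t\mapsto w(t)$ is bijective.

On the solutions of \eqref{eq:lin}, both $w_i(t)$ and $T_iw(t)$ are linear functions of the local variables $(\xi_i,\bs s^i,t_i)$. This is clear for $x_i$ and $y_i$, and follows from Lemma~\ref{lem:reconstruct} for $D_ix$. For $\lambda_{\mc K_i}$, it then follows from \eqref{eq:linkkt} and the rank of $A_i$. Finally, $\sigma_k=-y_{ik}$ if $\ell(k)=i$.

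Let $\mc W_i$ be such a local expression for $w_i(t)$, and append to \eqref{eq:lin} the $n_i+m_i$ equations
\begin{equation}\label{eq:append}
\mc W_i(\xi_i,\bs s^i,t_i)=w_i .
\end{equation}
For each $w$, the square system \eqref{eq:lin}, \eqref{eq:append} has exactly one solution $(\xi,s,t)$, so it is nonsingular. The unknowns $(\xi_i,t_i)$ occur only in the equations of agent $i$, and their columns are independent. Invertible row operations on these equations therefore express $(\xi_i,t_i)$ linearly in $(\bs s^i,w_i)$, and leave exactly $M_i$ equations of the form $P_i\bs s^i=B_iw_i$.

The transformed system is block triangular, so $P$ is nonsingular. Substituting for $(\xi_i,t_i)$ in the local expression of $T_iw$ gives $C_i$ and $E_i$.\hfill\QED

\subsection{Proof of Theorem~\ref{th:cuts}}\label{app:cuts}
\emph{i)} Set $w_i=0$ for $i\in U$. The agents in $U$ hear $\sum_{i\in U}M_i+\inc(U)$ signals, on which they impose $\sum_{i\in U}M_i$ independent homogeneous equations. Their decoded demands thus lie in a space of dimension at most $\inc(U)$.

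As the other sources vary, these demands fill a space of dimension $\Delta(U)$. Indeed, the actions contribute $\rank D_U$, and each split constraint contributes one dimension: $\lambda_k$ if $\ell(k)\notin U$, and $\sigma_k$ otherwise.

\emph{ii)} We look for a code with $P=I-K$. The free entries in the row of $(K,B)$ associated with a signal are those of the signals heard by its sender and of the sender's coordinates.

Fix $i$. Form a digraph whose vertices are the signals and the coordinates of $x_{-i}$, with an arc into a signal from each vertex on which its row may depend. Call the signals heard by $i$ \emph{targets}. Let $Z$ be a set of vertices that meets every path from a coordinate to a target. Let $U$ consist of $i$ and of the senders of those signals from which some path, possibly trivial, reaches a target without meeting $Z$.

Then $Z$ contains all coordinates of the agents in $U\setminus\{i\}$, and all signals entering $U$. Since $\Delta(U)=\sum_{j\notin U}n_j$, we get $|Z|\ge n-n_i$; this is immediate if $U=\mc I$. By Menger's theorem, there are $n-n_i$ disjoint paths from the coordinates to the targets.

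Put ones along these paths and zeros elsewhere. Then $K$ is nilpotent and $x\mapsto(x_i,\bs s^i)$ is injective. Hence some $n\times n$ minor of this map is a nonzero rational function of the free entries. A generic choice makes $\det(I-K)$ and these minors nonzero for all $i$ at once, and so defines a code.

\emph{iii)} Relaying on a spanning tree uses $(N-1)(n+2m)$ signals.

Conversely, take a code, and let $s(w)=P^{-1}Bw$ and $\pi_i(w)=(w_i,\bs s^i(w))$. An element of $\prod_i\operatorname{range}\pi_i$ contains two copies of each signal. If all $M$ pairs of copies agree, the element satisfies $Ps=Bw$, and is determined by its sources $w\in\R^{n+Nm}$. Therefore
\[
M\ge\textstyle\sum_i\rank\pi_i-(n+Nm).
\]
Let $Y=\{w\mid x=0,\ \lambda=0\}$, which has dimension $(N-1)m$. Every agent decodes $x$ and $\lambda$, so $\ker\pi_i\subseteq Y$ and $\rank\pi_i=n+m+\rank(\pi_i|_Y)$. It follows that
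\[
M\ge(N-1)n+\textstyle\sum_i\rank(\pi_i|_Y).
\]

We claim that $s(\cdot)$ is injective on $Y$. Let $w\in Y$ and $s(w)=0$. Then $B_iw_i=0$ for each $i$, so the signals remain zero if all blocks of $w$ except $w_i$ are set to zero. Every leader $\ell(k)\ne i$ then sees only zeros, and yet decodes $\sigma_k=y_{ik}$. Hence $w_i=0$, which proves the claim.

Thus $(N-1)m$ of the signals are independent functionals on $Y$. Each is heard by two agents, so $\sum_i\rank(\pi_i|_Y)\ge2(N-1)m$.\hfill\QED

\subsection{Proof of Lemma~\ref{lem:topological}}\label{app:topological}
Choose a subspace $\mc S\subseteq\{x\mid x_i=0\ \forall i\in U\}$ of dimension $\rank D_U$ on which $x\mapsto(D_ix)_{i\in U}$ is injective. Let $\varsigma(y)=\|y\|^2/(1+\|y\|^2)$. For $\bar x\in\mc S$, and a vector $\beta$ indexed by the split constraints, define a game by $\Omega=\R^n$, $a_{ik}=\1$ and
\[
J_i=\begin{cases}\frac12\|x_i\|^2+\tau\,\varsigma(D_ix-D_i\bar x)\,\1^\top x_i,&i\in U,\\[2pt]
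\frac12\|x_i-\bar x_i\|^2,&i\notin U.\end{cases}
\]
Set $b_{ik}=\1^\top\bar x_i$. Then, for each split $k$, add $\beta_k$ to $b_{ik}$ for one fixed $i\in\mc I_k\cap U$, and subtract it for one fixed $i\in\mc I_k\setminus U$.

For small $\tau>0$, the standing assumptions hold in all these games, and in those obtained by mixing their private data. The game $(\bar x,\beta)$ has the KKT pair $(\bar x,0)$. By consistency, we can select equilibria whose signals are continuous on an open set of parameters.

Suppose that $(\bar x,\beta)$ and $(\bar x',\beta')$ give the same values to the $\inc(U)+\inc(U^{\mathrm c})$ signals that cross the cut. Use the primed data and states in $U$, and the unprimed ones in $U^{\mathrm c}$. This gives an equilibrium with action $\bar x$, which must be the v-GNE of the mixed game. Feasibility gives $\beta\le\beta'$. For $i\in U$, stationarity gives
\[
\tau\,\varsigma(D_i\bar x-D_i\bar x')\1+A_i^\top\lambda_{\mc K_i}=0 .
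\]
Both terms are nonnegative, so $D_i\bar x=D_i\bar x'$ for all $i\in U$, and $\bar x=\bar x'$. Exchanging the two games gives $\beta'\le\beta$.

The crossing signals therefore define a continuous injection from an open subset of $\R^{\Delta(U)}$. The claim follows from invariance of domain.\hfill\QED

\subsection{Proof of Theorem~\ref{th:balanced}}\label{app:balanced}
Balance gives $\mathrm e(U)=\mathrm e(U^{\mathrm c})$. By Lemma~\ref{lem:topological}, a consistent controller needs $2q\,\mathrm e(U)\ge\Delta(U)$ for all $U$, that is, $2q\ge\qc$.

For sufficiency we use R\"acke's theorem \cite{Racke}. A decomposition tree of a connected capacitated graph has the $N$ vertices as its leaves. Its inner nodes are mapped to vertices, and each tree edge is mapped to a path joining the images of its endpoints. Each tree edge separates the leaves into two sets, and its weight is the capacity of that cut in the graph. The theorem provides a distribution on such trees with the following property: for each graph edge, the expected total weight of the tree edges whose paths use it is at most $\alpha_N=O(\log N)$ times its capacity.

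Apply this to the undirected graph underlying $\mc G$, where the capacity of an edge is the number of arcs (one or two) joining its endpoints. Define one \emph{group} for each coordinate of $x$, consisting of its owner and the agents that demand it, and one group $\mc I_k$ for each constraint. The number of groups separated by a cut $U$ is at most
\[
\Delta(U)+\Delta(U^{\mathrm c})\le\qc\bigl(\mathrm e(U)+\mathrm e(U^{\mathrm c})\bigr),
\]
which is $\qc$ times the capacity of the cut.

Let each group draw a tree independently, and take the union of the paths of the tree edges that separate it. This union is connected and contains the group. The number of groups using a given edge is a sum of independent Bernoulli variables, with mean at most $2\alpha_N\qc$. By the Chernoff bound, it exceeds
\[
L:=\lceil\max\{12\alpha_N\qc,\ 2\log_2N\}\rceil
\]
with probability at most $2^{-L}\le N^{-2}$. Hence, for some outcome, each edge is used by at most $L$ groups.

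Relay on a spanning tree of each union. A group needs at most one signal in each direction of an edge. So a code exists if each arc of $\mc G$ carries $L$ signals forward and $L$ signals backward.

Now reassign every backward signal to the tail of its arc. By balance, no $M_i$ changes. Corollary~\ref{cor:reverse} gives a code with $2L$ forward signals per arc, and any further signals are set to zero.\hfill\QED

\subsection{Proof of Lemma~\ref{lem:ring}}\label{app:ring}
The characteristic polynomial is $\det(\lambda(\lambda+1)I+(\lambda\KP+\KI)P)$. For each of the two planar coordinates, it has the factor
\[
(\lambda+1)\bigl[\lambda^N(\lambda+1)^{N-1}+\alpha(\lambda+\beta)^{N-1}\bigr].
\]
Suppose that a root has $\operatorname{Re}\lambda\ge-\beta/2$. Then $\lambda\ne0$, $|1+\beta/\lambda|\ge1$, and
\begin{equation}\label{eq:root}
-\frac{\lambda}{\alpha}=\Bigl(\frac{1+\beta/\lambda}{1+\lambda}\Bigr)^{N-1}.
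\end{equation}
If $|\lambda|\le\alpha/2$, the right-hand side has modulus at least $(1+\alpha/2)^{-N}>1/2$, which is impossible. So $|\lambda|>\alpha/2$ and $|\beta/\lambda|<1/(8N)$. Then \eqref{eq:root} gives
\[
|\lambda|\le\alpha e^{1/8}(1-\beta/2)^{-N}<1/(4N).
\]
Since $|\arg(1+y)|\le\frac\pi2|y|$ for $|y|<1$, the argument of the right-hand side of \eqref{eq:root} is at most $3\pi/16<\pi/3$ in absolute value. Hence $\operatorname{Re}\lambda\le-|\lambda|/2<-\alpha/4<-\beta/2$, a contradiction.\hfill\QED

\begin{thebibliography}{99}

\bibitem{Gadjov} D.~Gadjov and L.~Pavel, ``A passivity-based approach to Nash equilibrium seeking over networks,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~3, pp.~1077--1092, 2019.

\bibitem{Pavel} L.~Pavel, ``Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~4, 2020.

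\bibitem{Source} M.~Bianchi and S.~Grammatico, ``A continuous-time distributed generalized Nash equilibrium seeking algorithm over networks for double-integrator agents,'' in \emph{European Control Conference}, 2020.

\bibitem{Multi} M.~Bianchi and S.~Grammatico, ``Continuous-time fully distributed generalized Nash equilibrium seeking for multi-integrator agents,'' \emph{Automatica}, vol.~129, 2021.

\bibitem{Meng} Y.~Meng, W.~Li, and L.~Pavel, ``Safe distributed generalized Nash equilibrium seeking via control barrier functions,'' arXiv:2608.24077, 2026.

\bibitem{Koshal} J.~Koshal, A.~Nedi\'c, and U.~V. Shanbhag, ``Distributed algorithms for aggregative games on graphs,'' \emph{Operations Research}, vol.~64, pp.~680--704, 2016.

\bibitem{Graphical} F.~Salehisadaghiani and L.~Pavel, ``Distributed Nash equilibrium seeking in networked graphical games,'' \emph{Automatica}, vol.~87, pp.~17--24, 2018.

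\bibitem{Yin} S.-A. Yin, M.~Hong, and N.~Elia, ``Fully distributed GNE algorithms for multi-robot placement without consensus on multipliers,'' arXiv:2608.29388, 2026.

\bibitem{END} M.~Bianchi and S.~Grammatico, ``The END: Estimation Network Design for efficient distributed equilibrium seeking,'' arXiv:2208.11377, 2022.

\bibitem{Ren} Z.~Ren, C.~Jiang, L.~Wang, Y.~Liu, and K.~Ding, ``Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels,'' arXiv:2608.12022, 2026.

\bibitem{Nekouei} E.~Nekouei, G.~N. Nair, T.~Alpcan, and R.~J. Evans, ``Lower bounds on the complexity of solving two classes of non-cooperative games,'' arXiv:1701.06717, 2017.

\bibitem{Hurwicz} L.~Hurwicz, ``On the dimensional requirements of informationally decentralized Pareto-satisfactory processes,'' in \emph{Studies in Resource Allocation Processes}. Cambridge University Press, 1977.

\bibitem{MountReiter} K.~Mount and S.~Reiter, ``The informational size of message spaces,'' \emph{J. Economic Theory}, vol.~8, pp.~161--192, 1974.

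\bibitem{Marschak} T.~Marschak and S.~Reichelstein, ``Network mechanisms, informational efficiency, and hierarchies,'' \emph{J. Economic Theory}, vol.~79, pp.~106--141, 1998.

\bibitem{Jordan} J.~S. Jordan, ``The informational requirements of local stability in decentralized allocation mechanisms,'' in \emph{Information, Incentives, and Economic Mechanisms}. University of Minnesota Press, 1987.

\bibitem{Koetter} R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Networking}, vol.~11, no.~5, pp.~782--795, 2003.

\bibitem{WangDavison} S.-H. Wang and E.~J. Davison, ``On the stabilization of decentralized control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~18, no.~5, pp.~473--478, 1973.

\bibitem{ParkSahai} S.~Y. Park and A.~Sahai, ``Network coding meets decentralized control: Network linearization and capacity-stabilizability equivalence,'' arXiv:1308.5045, 2013.

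\bibitem{Cojocaru} M.-G. Cojocaru and L.~B. Jonker, ``Existence of solutions to projected differential equations in Hilbert spaces,'' \emph{Proc. Amer. Math. Soc.}, vol.~132, pp.~183--193, 2004.

\bibitem{FP} F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{Romano} A.~R. Romano and L.~Pavel, ``Dynamic Nash equilibrium seeking for higher-order integrators in networks,'' in \emph{European Control Conference}, 2019, pp.~1029--1035.

\bibitem{Harvey} N.~J.~A. Harvey, R.~Kleinberg, and A.~Rasala Lehman, ``On the capacity of information networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, pp.~2345--2364, 2006.

\bibitem{Khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{Fisher} M.~E. Fisher and A.~T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~54, pp.~417--425, 1958.

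\bibitem{Racke} H.~R\"acke, ``Optimal hierarchical decompositions for congestion minimization in networks,'' in \emph{ACM Symposium on Theory of Computing}, 2008, pp.~255--264.

\end{thebibliography}
\end{document}
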